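\documentclass[a4paper,abstracton]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Polylogarithmic Bertsimas--Sim Theorem for Every Uncertainty Set under Random Assignment of Costs to Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The theorem of Bertsimas and Sim reduces every robust combinatorial problem with a budgeted uncertainty set to a short list of nominal problems. For other uncertainty sets, such a reduction can lose a factor close to $\sqrt n$ on $n$ items. We show that this loss requires an exceptional alignment of the set with the nominal problem. Let both be arbitrary, with non-negative costs and binary variables. Assign the coordinates of the set to the items by a uniformly random permutation, and let solvers break ties using only their input. We prove that every uncertainty set has a list of $O(n\log n)$ cost vectors such that, for every nominal problem, with high probability one of the resulting nominal solutions is an $O(\log^6 n)$-approximation. This is an existence result. For data given by $N$ scenarios, we construct in expected polynomial time a single budgeted set with guarantee $O(\log^2 n+\log N)$, and a list with guarantee $O(\log n+\log N)$, in the same model. We also show that lists of polynomial length cannot avoid a factor $\Omega(\log n/\log\log n)$.
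\end{abstract}

\section{Introduction}

\subsection{Motivation}

A nominal combinatorial problem is given by a non-empty family $\X$ of subsets of $[n]=\{1,\ldots,n\}$ and a cost vector $\pmb c\in\mathbb R^n_+$. It asks for a set $S\in\X$ that minimizes $c(S)=\sum_{i\in S}c_i$. If the costs are only known to lie in a non-empty compact set $\cU\subseteq\mathbb R^n_+$, the robust problem is to minimize the worst-case cost
\[ f(S)=\max_{\pmb c\in\cU}c(S) \]
over $\X$. Observed data gives a discrete set $\cU=\{\pmb c^1,\ldots,\pmb c^N\}$, for which this problem is hard even when $\X$ is very simple. Budgeted sets behave differently. They consist of the vectors with entries $\underline c_i+d_i\delta_i$, where $\pmb\delta\in[0,1]^n$ and $\sum_i\delta_i\le\Gamma$. Their worst-case cost is
\begin{equation}\label{eq:bs}
f'(S)=\min_{\theta\ge0}\Big\{\Gamma\theta+\sum_{i\in S}\big(\underline c_i+(d_i-\theta)^+\big)\Big\}.
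\end{equation}
Bertsimas and Sim \cite{BS} showed that $n+1$ values of $\theta$ suffice. A budgeted set therefore comes with a list of $n+1$ cost vectors such that, for every $\X$, one of the corresponding nominal solutions is robust optimal.

Fairbrother, Goerigk and Zeng \cite{FGZ} proposed to replace discrete data by a budgeted set that is constructed once, without knowledge of $\X$. Their geometric conditions imply $f'\le\alpha f$ and $f\le\beta f'$, so that an optimal solution for the budgeted set is an $\alpha\beta$-approximation for the data. They prove that $\alpha\beta\le N$ can always be reached. In their experiments, the solutions are close to optimal, and their quality is only weakly correlated with $\alpha\beta$.

A geometric guarantee cannot be small for all data. Arrange $n=m^2$ coordinates in a square grid, and let the scenarios be the indicator vectors of the rows. Then $f$ equals $m$ on each row and $1$ on each column. Given a budgeted set, choose a minimizer in \eqref{eq:bs} for each column, and let $\theta$ be the largest of them. Then $\Gamma\theta\le\alpha$, and every column has weight at most $\alpha$ under the costs $\underline c_i+(d_i-\theta)^+$. Some row has weight at most $\alpha$ as well, and $f'\le2\alpha$ on this row. Hence $\alpha\beta\ge\sqrt n/2$. Polynomially long lists of nominal problems do little better on this data (see Section~\ref{sec:worst}).

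This example does harm when the feasible solutions line up with the rows of the grid. We ask whether such an alignment is the only obstacle: are there uncertainty sets and nominal problems for which the reduction fails badly under most ways of matching one to the other? We prove that, up to polylogarithmic factors, there are none.

\subsection{Literature}

For $N$ scenarios and an arbitrary nominal problem, the midpoint scenario gives an $N$-approximation \cite{ABV}. Better single scenarios can be computed for particular data \cite{GH}. Scenario aggregation gives the ratio $\eps N$ if the problem can be approximated well for a fixed number of scenarios \cite{CG}. Geometric domination arguments give factors of order $\sqrt n$ in two-stage problems \cite{BEG}. Stronger guarantees use properties of $\X$, such as the existence of a suitable rounding procedure \cite{El}. For example, min-max selection can be approximated within $O(\log N/\log\log N)$ \cite{Do}, but not within any constant unless P${}={}$NP \cite{KKZ}.

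Buchheim \cite{Bu} showed that general uncertainty sets admit no efficient reduction to a nominal oracle in the worst case, even for the purpose of approximation. Svitkina and Fleischer \cite{SF} proved that polynomially many evaluations of a monotone submodular function do not suffice to minimize it within a factor $o(\sqrt{n/\log n})$ under a lower bound on the cardinality.

The random assignment model is known from the matroid secretary problem, where an adversary chooses a matroid and a list of weights, and the weights are then shuffled. Soto \cite{So} obtained a constant ratio there by decomposing the matroid into parts of uniform density. We follow the same broad idea, but we decompose the uncertainty set and assume nothing about the feasible solutions.

Our general result uses two methods from probabilistic combinatorics. One is the container algorithm of Campos and Samotij \cite[Section~4]{CS}, which selects vertices by their probability in a hard-core model. The other is the minimal fragment argument from the proof of the Kahn--Kalai conjecture by Park and Pham \cite{PP}. It builds on \cite{ALWZ,FKNP}, and we use it in the form given by Tran and Vu \cite{TV}. We prove the versions that we need. We are not aware of an earlier polylogarithmic guarantee under random assignment that covers all nominal problems, even for discrete data.

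\subsection{Our approach and contributions}

We distinguish the \emph{items} of the nominal problem from the coordinates of the uncertainty set, which we call \emph{labels}. Both are indexed by $[n]$, with $n\ge2$. An \emph{assignment} is a permutation $\pi$ of $[n]$. In scenario $\pmb c$, item $e$ costs $a_e+c_{\pi(e)}$, where $\pmb a\in\mathbb R^n_+$ is a vector of fixed costs that stay with the items. Writing $\pi S$ for the image of $S$, the robust problem is
\[ \min_{S\in\X}\ a(S)+f(\pi S). \]
An adversary chooses $\cU$, $\X$ and $\pmb a$. Then $\pi$ is drawn uniformly at random, and the problem is solved with $\pi$ known. We call $\hat S\in\X$ \emph{$K$-approximate} if
\begin{equation}\label{eq:approx}
a(\hat S)+f(\pi\hat S)\le a(S)+K f(\pi S)\qquad\text{for all }S\in\X.
\end{equation}
For $K\ge1$, such a solution is a $K$-approximation in the usual sense. Note that it competes with solutions that are tailored to $\pi$, and that only the uncertain part of the cost is multiplied by $K$.

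A \emph{solver} is a map, fixed before $\pi$ is drawn, that takes item costs and returns an optimal member of $\X$. It may use its own random bits. The \emph{nominal solution} for a vector $\pmb w\in\mathbb R^n_+$ on the labels is the output of the solver for the costs $a_e+w_{\pi(e)}$. A solver for a budgeted problem is defined in the same way, with input $(a_e+\underline c_{\pi(e)},d_{\pi(e)})_{e\in[n]}$. These conventions only say that ties are broken without further information about $\pi$.

The worst-case cost of any uncertainty set is monotone and subadditive, that is, $f(T)\le f(T\cup T')\le f(T)+f(T')$, and it satisfies $f(\emptyset)=0$. Our main result needs no other property.

\begin{theorem}\label{th:main}
For every monotone subadditive function $f$ on the subsets of $[n]$ with $f(\emptyset)=0$, there is a list of $O(n\log n)$ vectors in $\mathbb R^n_+$ with the following property. For every $\X$, every $\pmb a$ and every solver, with probability at least $1-n^{-\log_2n}$ over a uniformly random assignment, one of the nominal solutions for the list is $O(\log^6n)$-approximate.
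\end{theorem}

All implied constants are absolute. The theorem covers ellipsoids, polyhedra and sets with exponentially many scenarios. In this generality, the list cannot be found with polynomially many evaluations of $f$ (see Section~\ref{sec:variants}). For explicit data, the construction is efficient, the bounds are better, and one budgeted set is enough.

\begin{theorem}\label{th:data}
Given $\cU=\{\pmb c^1,\ldots,\pmb c^N\}\subseteq\mathbb Q^n_+$, each of the following can be computed in expected polynomial time:
\begin{enumerate}[label=(\roman*)]
\item a budgeted set with $\Gamma=1$ whose robust solution is $O(\log^2n+\log N)$-approximate for $\cU$;
\item a list of at most $n+1$ vectors for which one of the nominal solutions is $O(\log n+\log N)$-approximate for $\cU$.
\end{enumerate}
For every $\X$, every $\pmb a$ and every solver, each guarantee holds with probability at least $1-(nN)^{-2}$ over a uniformly random assignment.
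\end{theorem}

Both constructions divide the labels into classes and give all labels of a class the same cost. The solver cannot tell these labels apart, so its solution contains a uniformly random subset of each class. We therefore need to charge only for typical subsets, whereas a geometric guarantee must account for all of them. The difficulty is that the robust optimum can use atypical subsets. For explicit data, linear programming duality shows that it gains little by doing so. For general sets, it can gain a lot. We show that when it does, the family $\X$ is rich enough to contain another solution that is cheap under our class costs.

We prove Theorem~\ref{th:data} in Section~\ref{sec:data} and Theorem~\ref{th:main} in Section~\ref{sec:general}. The two sections can be read independently. Section~\ref{sec:limits} gives a lower bound of $\Omega(\log n/\log\log n)$ and discusses variants of the model, and Section~\ref{sec:conclusions} lists open questions. Throughout, we write
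\[ \ell=\lceil\log_2n\rceil+1,\qquad\text{so that}\qquad \ell\ge2\quad\text{and}\quad n\le2^{\ell-1}. \]

\section{Constructing budgeted sets from data}
\label{sec:data}

In this section, $\cU=\{\pmb c^1,\ldots,\pmb c^N\}$. We write $u_i=\max_{j}c^j_i$ and $\lambda=\lceil\log_2(2nN)\rceil\ge\ell$. We first assign prices to the labels, and then turn these prices into a budgeted set.

\subsection{Pricing labels}

We would like prices that are nearly lower bounds on $f$ for all sets, and nearly upper bounds on the average cost of each price class in every scenario. Algorithm~\ref{alg:price} finds them by removing the labels in order of increasing price.

\begin{algorithm}[htb]
\caption{Pricing}\label{alg:price}
\begin{algorithmic}[1]
\REQUIRE A set $E$ of labels and a number $D>0$ with $u_i\le D$ for all $i\in E$.
\STATE Set $R=E$.
\FOR{$p=D/2^{\ell-1},\ldots,D/4,D/2$}
\STATE Find $\pmb y\in[0,1]^R$ maximizing $p\sum_{i\in R}y_i-\max_{j\in[N]}\sum_{i\in R}c^j_iy_i$. \label{line:lp}
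\STATE Move each $i\in R$ from $R$ to the class $Q_p$, independently with probability $y_i$.
\ENDFOR
\STATE Set $Q_D=R$.
\RETURN The classes $Q_p$ and the prices $v_i=p$ for $i\in Q_p$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:price}
The output of Algorithm~\ref{alg:price} always satisfies
\begin{equation}\label{eq:lower}
v(T\cap E)\le D+2(\ell-1)f(T)\qquad\text{for all }T\subseteq[n].
\end{equation}
With probability at least $1/2$, it also satisfies
\begin{equation}\label{eq:excess}
\sum_p\big(c^j(Q_p)-4p|Q_p|\big)^+\le8\lambda D\qquad\text{for all }j\in[N].
\end{equation}
\end{lemma}

\begin{proof}
The objective in Line~\ref{line:lp} is the minimum of $\sum_{i\in R}(p-c_i)y_i$ over $\pmb c\in\operatorname{conv}(\cU)$. By the minimax theorem, there is $\pmb c^*\in\operatorname{conv}(\cU)$ such that $\pmb y$ maximizes $\sum_{i\in R}(p-c^*_i)y_i$ over $[0,1]^R$. Hence $y_i=1$ whenever $c^*_i<p$. Every label that stays in $R$ thus has $c_i^*\ge p$, and
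\[ v(T\cap Q_{2p})\le 2c^*(T)\le2f(T). \]
This covers $\ell-1$ classes. The remaining class has price at most $D/n$ and contributes at most $D$, which proves \eqref{eq:lower}.

Now fix $j$, and consider one round, conditional on the earlier ones. As $\pmb y=\pmb0$ is feasible, we have $\sum_{i\in R}(c^j_i-p)y_i\le0$. For $\xi,\eta\in[0,1]$,
\[ e^{\xi-\eta}-1\le(e^\xi-1)+(e^{-\eta}-1)\le2\xi-\eta/2. \]
Let $Y_p=(c^j(Q_p)-4p|Q_p|)/(4D)$. Taking $\xi=c^j_i/(4D)$ and $\eta=p/D$, we obtain
\[ \E\,e^{Y_p}\le\prod_{i\in R}\Big(1+y_i\,\frac{c^j_i-p}{2D}\Big)\le\exp\Big(\sum_{i\in R}y_i\,\frac{c_i^j-p}{2D}\Big)\le1. \]
Therefore $\E\exp(Y_p^+)\le2$. For the last class, $Y_D\le0$. It follows that $\E\exp(\sum_pY_p^+)\le2^\ell$. By Markov's inequality, \eqref{eq:excess} fails for this $j$ with probability at most $2^\ell e^{-2\lambda}\le2^{-\lambda}\le1/(2N)$.
\end{proof}

Line~\ref{line:lp} is a linear program, and \eqref{eq:excess} is easy to check. By repeating the algorithm, we obtain prices with both properties in expected polynomial time.

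\subsection{From prices to guarantees}

We use one standard tail bound. Let $Y$ be the total of samples of fixed sizes, drawn without replacement and independently from several populations of numbers in $[0,D]$. By \cite[Theorem~4]{Ho}, sampling with replacement can only increase $\E\,e^{Y/D}$. As $e^x\le1+2x$ on $[0,1]$, this gives $\E\,e^{Y/D}\le\exp(2\,\E Y/D)$, and hence
\begin{equation}\label{eq:tail}
\Pr[\,Y>2\,\E Y+3\lambda D\,]\le e^{-3\lambda}\le(2nN)^{-3}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:data}]
(i) Labels with $u_i=0$ form one class and receive $v_i=\underline c_i=d_i=0$. The other labels form groups $E_D=\{i:D/2<u_i\le D\}$, where $D$ is an integer power of two. We price each non-empty group separately and set
\[ \underline c_i=8v_i,\qquad d_i=35\lambda D\qquad\text{for }i\in E_D. \]
With $\Gamma=1$, the worst-case cost of this budgeted set is
\[ f'(T)=8v(T)+35\lambda D_T, \]
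where $D_T$ is the largest $D$ such that $T$ meets $E_D$. If $T$ meets no group, then $f(T)=f'(T)=0$, and we ignore this trivial case below.

We first bound $f'$ on all sets. Note that $D_T\le2f(T)$. There are at most $\ell-1$ groups with $D_T/n<D\le D_T$, and by \eqref{eq:lower} each contributes at most $2\ell f(T)$ to $v(T)$. The groups with $D\le D_T/n$ contribute at most $D_T$ in total. Hence $v(T)\le2\ell^2f(T)$, and
\begin{equation}\label{eq:alpha}
f'(T)\le(16\ell^2+70\lambda)f(T)\qquad\text{for all }T\subseteq[n].
\end{equation}

Next, condition on the set $\pi^{-1}(Q)$ for every class $Q$, and on the random bits of the solver. This fixes the input of the solver, and thus its solution $\hat S$. For $T=\pi\hat S$, the numbers $|T\cap Q|$, $v(T)$ and $D_T$ are fixed, and the sets $T\cap Q$ are independent and uniformly distributed. By \eqref{eq:excess},
\[ \E\,c^j(T)=\sum_{Q\ne\emptyset}\frac{|T\cap Q|}{|Q|}\,c^j(Q)\le4v(T)+\sum_{D\le D_T}8\lambda D\le4v(T)+16\lambda D_T. \]
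By \eqref{eq:tail} and a union bound over $j$, we have $f(T)\le f'(T)$ with probability at least $1-(nN)^{-2}$. In this case, every $S\in\X$ satisfies
\[ a(\hat S)+f(\pi\hat S)\le a(\hat S)+f'(\pi\hat S)\le a(S)+f'(\pi S), \]
and the claim follows from \eqref{eq:alpha}.

(ii) For each positive $D\in\{u_1,\ldots,u_n\}$, we price the whole set $E=\{i:u_i\le D\}$. We define $w^D_i=8v_i$ for $i\in E$, and $w^D_i=u_i$ otherwise. The list consists of these vectors and $\pmb u$.

Let $\hat S_D$ be the nominal solution for $\pmb w^D$, and let $T=E\cap\pi\hat S_D$. Condition as before, and also on $\pi^{-1}(i)$ for all $i\notin E$. Then $\E\,c^j(T)\le4v(T)+8\lambda D$. By \eqref{eq:tail} and a union bound over $D$ and $j$, with probability at least $1-(nN)^{-2}$,
\[ f(\pi\hat S_D)\le w^D(\pi\hat S_D)+19\lambda D\qquad\text{for all }D. \]
Consider $S\in\X$ with $f(\pi S)>0$, and let $D=\max_{i\in\pi S}u_i\le f(\pi S)$. By \eqref{eq:lower}, $w^D(\pi S)\le16\ell f(\pi S)$. Hence
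\[ a(\hat S_D)+f(\pi\hat S_D)\le a(S)+(16\ell+19\lambda)f(\pi S). \]
If $f(\pi S)=0$, then $u(\pi S)=0$, and the nominal solution for $\pmb u$ has robust value at most $a(S)$. The best solution from the list thus satisfies \eqref{eq:approx} with $K=16\ell+19\lambda$.
\end{proof}

\section{Constructing lists for general sets}
\label{sec:general}

The argument above is of no use if $N$ is exponential, and the reason is not only the union bound. Suppose that the labels have colors, and that $f(T)$ is the number of colors in $T$. A set of one color is much cheaper than a typical set of the same size. We can offer a few colors at a low price, but the robust optimum may use any color. The costs we construct will therefore sometimes be very large on the robust optimum, and we will need to find a different solution to compare with.

From now on, $f$ is as in Theorem~\ref{th:main}. We fix a \emph{level} $\tau\ge0$ and construct one cost vector for it. A set $T$ of labels is \emph{light} if $f(T)\le\tau$. Subsets of light sets are light, so every light set lies in $V=\{i:f(\{i\})\le\tau\}$. We set
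\[ k=128\ell^2,\qquad \eps=2^{-3\ell^2}, \]
and call the $\ell$ numbers $1,2,4,\ldots,2^{\ell-1}$ \emph{scales}.

\subsection{Recognizing good sets}

For a scale $t$, a non-empty set $G\subseteq V$ is \emph{$t$-good} if a uniformly random subset $T\subseteq G$ of size $\min\{t,|G|\}$ satisfies $f(T)\le k\tau$ with probability at least $1-\eps$. These are the sets whose labels can safely be offered at the price $k\tau/t$.

For $Q\subseteq V$, let $\mu_t(Q)$ be the largest size of a $t$-good subset of $Q$, with $\mu_t(\emptyset)=0$. This value is monotone in $Q$. Every non-empty light set is $t$-good, so $\mu_t(Q)\ge1$ for $Q\ne\emptyset$. By subadditivity,
\begin{equation}\label{eq:small}
\mu_t(Q)=|Q|\qquad\text{for }t\le k.
\end{equation}

We need a sufficient condition for larger scales. Let $\cD$ be a non-empty family of sets that is closed under taking subsets, and let $p>0$. The \emph{hard-core distribution} with parameter $p$ gives each $I\in\cD$ the probability $p^{|I|}/Z$, where $Z=\sum_{I\in\cD}p^{|I|}$.

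\begin{lemma}\label{lem:good}
Let $t>k$ be a scale, let $C\subseteq V$ with $|C|>t$, and let $p\ge t/(4\ell^2|C|)$. Suppose that $\cD$ consists of light subsets of $C$, and that its hard-core distribution satisfies $\Pr[i\in I]\ge p/2$ for all $i\in C$. Then $C$ is $t$-good.
\end{lemma}

\begin{proof}
Let $h=k/4=32\ell^2$. Draw $I_1,\ldots,I_h$ independently from the hard-core distribution, and let $J$ be their union. Then $f(J)\le h\tau$. We reveal these sets one label at a time, in increasing order. Let $x_{ji}$ be the probability that $i\in I_j$, conditional on the part of $I_j$ before $i$.

Deleting $i$ from the members of $\cD$ that contain it is an injective map into $\cD$. It preserves the part before $i$ and divides the probability by $p$. Hence $x_{ji}\le p$ always holds. For fixed $i$, the variables $x_{1i}/p,\ldots,x_{hi}/p$ are thus independent, lie in $[0,1]$, and have mean at least $1/2$. By Hoeffding's inequality, except with probability $e^{-h/8}$,
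\[ \sum_{j\in[h]}x_{ji}\ge\frac{hp}4\ge\frac t{|C|}. \]
Let $y_i=1-\prod_j(1-x_{ji})$ be the probability that $i\in J$, conditional on everything revealed before $i$. If the last inequality holds, then $y_i\ge1-e^{-t/|C|}\ge\rho$, where $\rho=t/(2|C|)$.

We build a set $R$ along the way. If $y_i\ge\rho$, we put $i$ into $R$ when $i\in J$ and a fresh coin with bias $\rho/y_i$ succeeds. Otherwise, we put $i$ into $R$ when a fresh coin with bias $\rho$ succeeds. Whatever happened before, $i$ enters $R$ with probability $\rho$. So $R$ contains each label of $C$ independently with probability $\rho$, and $R\subseteq J$ except with probability $ne^{-h/8}$.

By the Chernoff bound, $|R|\ge t/4$ except with probability $e^{-t/16}\le e^{-h/8}$. Given its size, $R$ is uniformly distributed. A uniformly random subset of $C$ of size $t/4$ therefore costs at most $h\tau$, except with probability $(n+1)e^{-h/8}$. A uniformly random subset of size $t$ is a union of four such subsets. It costs at most $k\tau$, except with probability
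\[ 4(n+1)e^{-4\ell^2}\le2^{\ell+2-4\ell^2}\le\eps.\qedhere \]
\end{proof}

\subsection{Counting light sets}

We now show that if all good subsets of $Q$ are small, then $Q$ has few light subsets. The proof runs the algorithm of Campos and Samotij \cite{CS} with a varying parameter, and applies Lemma~\ref{lem:good} to its output.

\begin{lemma}\label{lem:count}
Let $Q\subseteq V$, let $t>k$ be a scale, and let $r\ge t$. The number of light subsets of $Q$ of size $r$ is at most $(2e\mu_t(Q)/r)^r$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_t(Q)$, and let $L\subseteq Q$ be light with $|L|=r$. As $L$ is $t$-good, we have $\mu\ge r\ge t$. We maintain disjoint sets $F$ and $C$ with $F\subseteq L\subseteq F\cup C$, starting from $F=\emptyset$ and $C=Q$.

While $|C|>t$, we perform the following step. Let $M$ be the smallest power of two with $M\ge|C|$, and let $p=t/(2\ell^2M)$. Consider the hard-core distribution with parameter $p$ on
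\[ \cD=\{I\subseteq C: F\cup I\text{ is light}\}. \]
This family contains $\emptyset$, because $F\subseteq L$. If $\Pr[i\in I]\ge p/2$ for all $i\in C$, we stop. Otherwise, we take the smallest $i\in C$ that violates this inequality and remove it from $C$. If $i\in L$, we add it to $F$.

At the end, either $|C|\le t$, or $C$ is $t$-good by Lemma~\ref{lem:good}. In both cases, $|C|\le\mu$.

To bound $|F|$, consider the steps with one value of $M$, and follow the normalizing constant $Z$ for the corresponding $p$. Before the first of them,
\[ Z\le(1+p)^{|C|}\le e^{t/(2\ell^2)}\le2^{t/\ell^2}. \]
A step that adds $i$ to $F$ multiplies $Z$ by $\Pr[i\in I]/p<1/2$, and no other step increases $Z$. As $Z\ge1$ throughout, at most $t/\ell^2$ labels are added. There are at most $\ell$ values of $M$, so $|F|\le t/\ell$ at the end.

A label examined by the procedure lies in $L$ if and only if it lies in the final set $F$. The final $F$ therefore determines the whole run, including the final $C$. There are at most $(n+1)^{t/\ell}\le2^t\le2^r$ choices for $F$. For each of them, there are at most $\sum_{j\le r}\binom\mu j\le(e\mu/r)^r$ choices for $L\setminus F\subseteq C$.
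\end{proof}

\subsection{Partitioning the labels}

To replace a light solution by one that uses good sets of our choice, we need these sets to offer more room than any single good set does. This may be impossible in $V$ as a whole. We therefore split $V$ into parts in which it is possible.

A \emph{cell} is a non-empty set $Q\subseteq V$, together with a scale $t_0$ and a partition of $Q$ into sets $B_t$, one for each scale $t\ge t_0$, such that:
\begin{enumerate}[label=(\roman*)]
\item each $B_t$ is a disjoint union of $t$-good sets, which we call \emph{pieces} of scale $t$;
\item $|B_t|\ge44\mu_t(Q)$ for every scale $t>t_0$.
\end{enumerate}
The set $B_{t_0}$ may be empty. By (ii) and \eqref{eq:small}, every scale $t>t_0$ satisfies $t>k$.

\begin{lemma}\label{lem:cells}
The set $V$ can be partitioned into cells that have at most $P=222\ell^4$ pieces in total.
\end{lemma}

\begin{proof}
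We show that every non-empty $V'\subseteq V$ contains disjoint cells that cover at least half of $V'$ and have at most $222\ell^3$ pieces. As $|V|<2^\ell$, at most $\ell$ applications of this claim cover $V$.

Let $\theta=|V'|/(178\ell^3)$. We keep a pool $R$, initially $V'$, and perform rounds while $|R|>\theta$. At the start of a round, let $m_t=\mu_t(R)$ for every scale $t$, and let $t_0$ be the largest scale with $m_{t_0}>\theta$. It exists because $m_1=|R|$. For each scale $t>t_0$, we try to remove $88$ sets from the pool, one at a time, each of them $t$-good and of size at least $m_t/2$.

If we get stuck at some scale $t$, the round \emph{fails}, and the sets removed in this round are left uncovered. Otherwise, the round \emph{succeeds}. We then continue by removing $t_0$-good sets of size greater than $\theta$ for as long as the pool contains one. The sets removed in a successful round are the pieces of a cell $Q$, because $|B_t|\ge44m_t\ge44\mu_t(Q)$ for all $t>t_0$.

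After a failure at scale $t$, the integer $\mu_t(R)$ is less than half of its value at the start of the round. This happens at most $\ell$ times for each scale, so at most $\ell^2$ rounds fail. A failed round removes at most $88\ell$ sets, each of size at most $\theta$. After a successful round, $\mu_{t_0}(R)\le\theta$, so this value of $t_0$ does not occur again. Hence at most $\ell$ rounds succeed.

The process therefore ends, and it leaves at most $88\ell^3\theta+\theta\le|V'|/2$ labels uncovered. The number of pieces is at most $88\ell^2+|V'|/\theta\le222\ell^3$.
\end{proof}

\subsection{Replacing light solutions}

We fix a partition as in Lemma~\ref{lem:cells}. A subset $T$ of a cell is \emph{cheap} if $|T\cap B_t|\le2t$ for all scales $t\ge t_0$ of this cell. A light set need not be cheap. However, a family of item sets that has a reasonable chance of containing a light set almost always contains a cheap one. The proof combines Lemma~\ref{lem:count} with the minimal fragment argument of \cite{PP,TV}.

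\begin{lemma}\label{lem:fragment}
Let $Q$ be a cell, let $E$ be a set of $|Q|$ items, and let $\cH$ be a family of subsets of $E$. For a uniformly random bijection $\pi:E\to Q$,
\[ \Pr[\,\pi S\text{ is light for some }S\in\cH\,]\cdot\Pr[\,\pi S\text{ is cheap for no }S\in\cH\,]\le\eps^2. \]
\end{lemma}

\begin{proof}
Let $\sigma$ be an independent copy of $\pi$. The left-hand side is the probability of the event that some $\sigma S$ is light, while no $\pi S$ is cheap. We call this event \emph{bad}.

Write $W_t=\pi^{-1}(B_t)$. Going from the largest scale down to $t_0$, we define families $\cH_t$ whose members have size at most $2t$. For the largest scale, we take $\cH$ itself. For $t>t_0$, consider the inclusion-minimal members of $\{S\setminus W_t:S\in\cH_t\}$. Those of size greater than $t$ form the family $\cG_t$, and the others form $\cH_{t/2}$.

Suppose that $\cH_{t_0}$ is non-empty. Tracing one of its members back, we find $S\in\cH$ such that $S\setminus\bigcup_{t'>t}W_{t'}\in\cH_t$ for all $t\ge t_0$. Then $|S\cap W_t|\le2t$ for all these $t$, and $\pi S$ is cheap. In the bad event, $\cH_{t_0}$ is therefore empty. Every member of $\cH_t$ with $t>t_0$ contains a member of $\cG_t\cup\cH_{t/2}$, so every member of $\cH$ then contains a member of some $\cG_t$. Hence the bad event implies that $\sigma A$ is light for some $t>t_0$ and some $A\in\cG_t$.

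We bound the expected number of such sets $A$. Let $q=|Q|$, and write $(q)_r=q(q-1)\cdots(q-r+1)$. Fix a scale $t>t_0$ and a size $r\le q$ with $t<r\le2t$. Condition on the sets $W_{t'}$ with $t'>t$. This fixes $\cH_t$ as a family on the $q'\le q$ remaining items, and $W_t$ is a uniformly random set of $b=|B_t|$ of these items.

For every set $Y$ of $b+r$ remaining items that contains a member of $\cH_t$, fix one such member $S_Y$. If $A\in\cG_t$ has size $r$, then $Y=W_t\cup A$ is such a set, and $S_Y\setminus W_t\subseteq A$. By the minimality of $A$, equality holds, so $A\subseteq S_Y$. The pair $(W_t,A)$ is thus determined by $Y$ and a subset of $S_Y$. The expected number of members of $\cG_t$ of size $r$ is consequently at most
\[ 2^{2t}\binom{q'}{b+r}\Big/\binom{q'}b\le\frac{4^r(q)_r}{b^r}. \]
The family $\cG_t$ is independent of $\sigma$. By Lemma~\ref{lem:count}, $\sigma$ maps a given set of size $r$ to a light set with probability at most
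\[ \Big(\frac{2e\mu_t(Q)}r\Big)^r\Big/\binom qr\le\frac{(2e\mu_t(Q))^r}{(q)_r}. \]
The product of the two bounds is $(8e\mu_t(Q)/b)^r\le2^{-r}$, because $b\ge44\mu_t(Q)$. Each size $r$ belongs to only one scale, and $r>t>k$. The bad event thus has probability at most $\sum_{r>k}2^{-r}=2^{-k}\le\eps^2$.
\end{proof}

We now apply this to one cell after another, keeping track of the fixed costs.

\begin{lemma}\label{lem:replace}
For every $\X$ and $\pmb a$, a uniformly random assignment has the following property with probability at least $1-2n\eps$. For every $S\in\X$ such that $\pi S$ is light, there is $S'\in\X$ such that $a(S')\le a(S)$, $\pi S'\subseteq V$, and $Q\cap\pi S'$ is cheap for every cell $Q$.
\end{lemma}

\begin{proof}
Let $Q_1,\ldots,Q_m$ be the cells, where $m\le n$. For $0\le j\le m$, let $A_j$ be the minimum of $a(S)$ over all $S\in\X$ with $\pi S\subseteq V$ such that $Q_i\cap\pi S$ is cheap for $i\le j$ and light for $i>j$. The minimum of the empty set is $\infty$. If $\pi S$ is light, then $A_0\le a(S)$. It therefore suffices to show that $\Pr[A_j>A_{j-1}]\le2\eps$ for each $j\in[m]$.

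Condition on $\pi^{-1}(i)$ for all labels $i\notin Q_j$. This fixes $E=\pi^{-1}(Q_j)$, and $\pi$ is a uniformly random bijection from $E$ to $Q_j$. The definitions of $A_{j-1}$ and $A_j$ make the same requirements outside $Q_j$, and the family $\X'\subseteq\X$ of solutions that meet them is now fixed. For any real $z$, Lemma~\ref{lem:fragment} with $\cH=\{S\cap E:S\in\X',\ a(S)\le z\}$ gives
\[ \Pr[A_{j-1}\le z]\cdot\Pr[A_j>z]\le\eps^2. \]
If $\Pr[A_{j-1}<\infty]\le\eps$, we are done. Otherwise, let $z$ be the smallest value with $\Pr[A_{j-1}\le z]>\eps$. Then $\Pr[A_{j-1}<z]\le\eps$ and $\Pr[A_j>z]\le\eps$. Outside these two events, $A_j\le z\le A_{j-1}$.
\end{proof}

\subsection{Building the list}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For the level $\tau$, we define
\[ w_i=\begin{cases}k\tau/t&\text{if $i$ lies in a piece of scale $t$},\\ f(\{i\})&\text{if }i\notin V.\end{cases} \]
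This vector depends only on $f$ and $\tau$. Let $\hat S$ be its nominal solution.

Consider a solution $S'$ as in Lemma~\ref{lem:replace}. Each non-empty set $B_t$ of each cell contributes at most $2t\cdot k\tau/t=2k\tau$ to $w(\pi S')$, and there are at most $P$ such sets. By the optimality of $\hat S$, with probability at least $1-2n\eps$,
\begin{equation}\label{eq:nominal}
a(\hat S)+w(\pi\hat S)\le a(S)+2kP\tau\qquad\text{for all $S\in\X$ with $f(\pi S)\le\tau$}.
\end{equation}

Separately, condition on the set $\pi^{-1}(G)$ for every piece $G$, on $\pi^{-1}(i)$ for every $i\notin V$, and on the random bits of the solver. This fixes $\hat S$, while $\pi$ remains uniformly random within each piece. For a piece $G$ of scale $t$, let $s_G=|\hat S\cap\pi^{-1}(G)|$, and split these $s_G$ items into $\lceil s_G/t\rceil$ non-empty blocks of size at most $t$. The image of a block is a uniformly random subset of $G$ of its size. As $G$ is $t$-good and $f$ is monotone, it costs at most $k\tau$, except with probability $\eps$. There are at most $n$ blocks. By subadditivity, with probability at least $1-n\eps$,
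\begin{equation}\label{eq:true}
f(\pi\hat S)\le w(\pi\hat S)+kP\tau.
\end{equation}
If \eqref{eq:nominal} and \eqref{eq:true} both hold, then
\begin{equation}\label{eq:level}
a(\hat S)+f(\pi\hat S)\le a(S)+3kP\tau\qquad\text{for all $S\in\X$ with $f(\pi S)\le\tau$}.
\end{equation}

The list contains one vector for $\tau=0$, and one for each $\tau=2^jf(\{i\})$ with $i\in[n]$ and $0\le j<\ell$. The probability that \eqref{eq:level} fails for one of these levels is at most
\[ (n\ell+1)\cdot3n\eps\le2^{3\ell-3\ell^2}\le2^{-\ell^2}\le n^{-\log_2n}. \]
For a non-empty set $T$ and $u=\max_{i\in T}f(\{i\})$, we have $u\le f(T)\le2^{\ell-1}u$. Hence for every $T\subseteq[n]$, some level of the list satisfies $f(T)\le\tau\le2f(T)$. By \eqref{eq:level}, the best of the nominal solutions satisfies \eqref{eq:approx} with $K=6kP=O(\ell^6)$.
\end{proof}

\section{Limits and extensions}
\label{sec:limits}

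\subsection{A lower bound for random assignments}

The next result shows that the guarantees above cannot be made constant. It also shows that the guarantee of Theorem~\ref{th:data}(ii) is best possible for lists up to a factor $O(\log\log n)$, already when $N\le n$.

\begin{theorem}\label{th:lower}
For each $n=4N^2$, there are a set of $N$ scenarios, a nominal problem with $\pmb a=\pmb0$, and a solver with the following property as $N\to\infty$. For every list of at most $\exp(n^{1/4})$ vectors that is fixed before the assignment is drawn, with probability $1-o(1)$ the robust optimum is at most $4$, while all nominal solutions have robust value $\Omega(\log n/\log\log n)$.
\end{theorem}

\begin{proof}
Color the labels with $N$ colors, using each color equally often. Scenario $j$ is the indicator vector of color $j$, so $f(T)$ is the largest number of labels of one color in $T$. A feasible solution consists of one item from each of the pairs $\{1,2\},\ldots,\{2N-1,2N\}$. The solver takes the cheaper item of each pair, and the first one in case of a tie.

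Suppose that $\pi(1),\ldots,\pi(2N)$ are instead drawn independently and uniformly. They are distinct with probability at least $1-\binom{2N}2/n\ge1/2$, and conditional on this they have the correct distribution. It thus suffices to prove the statement for independent labels.

By Hall's theorem, the optimum is at most $4$ unless some set of $s$ colors contains both colors of more than $4s$ pairs. This has probability at most
\[ \sum_{1\le s\le N/4}\binom Ns\binom N{4s}\Big(\frac sN\Big)^{8s}\le\sum_{1\le s\le N/4}\Big(\frac sN\Big)^{3s}=o(1). \]

Now fix a vector of the list. The $N$ colors in its nominal solution are independent and have a common distribution $(p_1,\ldots,p_N)$. Let $\kappa=\Theta(\log N/\log\log N)$ be the largest integer with $\kappa!\le N^{1/3}$, and let $\phi(x)$ be the probability that a Poisson variable with mean $x$ is less than $\kappa$. A Poisson variable with mean $N$ is at most $N$ with probability at least $1/2$. By drawing this random number of colors, we see that the nominal solution has value less than $\kappa$ with probability at most $2\prod_j\phi(Np_j)$.

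The function $\phi$ is the tail of a Gamma distribution with shape $\kappa\ge1$, and is therefore log-concave. Hence
\[ 2\prod_{j\in[N]}\phi(Np_j)\le2\phi(1)^N\le2\exp\Big(-\frac N{e\,\kappa!}\Big)\le2\exp(-N^{2/3}/e). \]
As $n^{1/4}=\sqrt{2N}$, a union bound over the list completes the proof.
\end{proof}

The same bound applies to every budgeted set that is fixed before the assignment is drawn and is solved by the method of Bertsimas and Sim with this solver, as that method uses a list of $n+1$ vectors.

\subsection{Worst-case assignments}
\label{sec:worst}

For comparison, we record that Theorem~\ref{th:main} cannot hold for all assignments. The proof is a standard argument that hides one good solution, in the spirit of \cite{Bu,SF}.

\begin{lemma}
Let $n=m^2$, and let $\cU$ be the grid data from the introduction. For every list of $M$ vectors in $\mathbb R^n_+$, there are a family $\X$ and a solver such that, for the identity assignment and $\pmb a=\pmb0$, all nominal solutions have robust value $m$, while the optimum is $O(\log(Mn))$.
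\end{lemma}

\begin{proof}
Let $r=\lceil8\ln(2M+2m)\rceil$. If $r>m$, let $\X$ consist of the rows. Otherwise, let $S^*$ contain each label independently with probability $r/m$. Consider a vector $\pmb w$ of the list whose cheapest row has weight $b>0$. The numbers $\min\{w_i/b,1\}$ sum to at least $1$ in every row, so their expected sum over $S^*$ is at least $r$. By the Chernoff bound, $w(S^*)<b$ has probability at most $e^{-r/8}$. A given row contains more than $2r$ labels of $S^*$ with probability at most $e^{-r/3}$.

Hence there is a set $S^*$ with $f(S^*)\le2r$ that is at least as expensive as the cheapest row under every vector of the list. Let $\X$ consist of $S^*$ and the rows, and let the solver prefer rows in case of a tie.
\end{proof}

\subsection{Variants of the model}
\label{sec:variants}

\paragraph{Exchangeable data.} Suppose that the scenarios are the rows of a random matrix whose distribution is invariant under permuting its columns, and that item $e$ has the costs in column $e$. Independent columns from an arbitrary common distribution are one example. We shuffle the columns uniformly before running the construction of Section~\ref{sec:data}. The shuffle is independent of the shuffled matrix, so Theorem~\ref{th:data} applies conditional on that matrix. Its guarantees thus hold for every fixed nominal problem with such data.

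\paragraph{Symmetric problems.} If $\X$ is a selection problem and $\pmb a=\pmb0$, all assignments give the same instance up to renaming. We can then draw $\pi$ ourselves, and our guarantees hold for worst-case instances. In particular, the model contains the hard instances of \cite{KKZ}. It also contains those of \cite{SF}, since every normalized monotone submodular function is the worst-case cost of its polymatroid. The lower bound of \cite{SF} therefore shows that no algorithm finds the list of Theorem~\ref{th:main} with polynomially many evaluations of $f$.

\paragraph{Partly random assignments.} Suppose that the items and labels are divided into $g$ matching groups, such as road types, and that $\pi$ is uniformly random only within each group. If the label groups are known, we apply Lemma~\ref{lem:cells} or Algorithm~\ref{alg:price} within each of them. The proofs use the randomness of $\pi$ only inside cells and classes. The number of pieces, and the right-hand sides of \eqref{eq:lower} and \eqref{eq:excess}, grow by a factor of at most $g$. After multiplying the deviations $d_i$ by $g$, Theorems~\ref{th:main} and~\ref{th:data} hold with their guarantees multiplied by $g$.

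\section{Conclusions}
\label{sec:conclusions}

The reduction of Bertsimas and Sim is exact, but it is tied to the structure of budgeted sets. We showed that an approximate reduction of the same kind exists for every uncertainty set. For each nominal problem, it loses only a polylogarithmic factor on all but an $n^{-\log_2n}$ fraction of the assignments of labels to items. For discrete data, a single budgeted set that is computed from the data alone gives such a factor with high probability, even if every budgeted set has a geometric guarantee of order $\sqrt n$.

Our bounds are asymptotic, and their constants are too large to predict the numerical results in \cite{FGZ}. They also do not cover data whose correlations follow the structure of the nominal problem, as traffic data may, beyond the group model of Section~\ref{sec:variants}.

Several questions remain. The best factor in Theorem~\ref{th:main} lies between $\Omega(\log n/\log\log n)$ and $O(\log^6n)$. We do not know whether a single budgeted set can match the bound $O(\log n+\log N)$ that we proved for lists. It would also be useful to identify implicitly given sets, such as classes of ellipsoids, for which a list with a polylogarithmic guarantee can be computed in polynomial time.

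\begin{thebibliography}{99}

\bibitem{ABV} H.~Aissi, C.~Bazgan, and D.~Vanderpooten. Min--max and min--max regret versions of combinatorial optimization problems: A survey. \emph{European Journal of Operational Research} 197, 2009.

\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics} 194, 2021.

\bibitem{BEG} A.~Ben-Tal, O.~El~Housni, and V.~Goyal. A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. \emph{Mathematical Programming} 182, 2020.

\bibitem{BS} D.~Bertsimas and M.~Sim. Robust discrete optimization and network flows. \emph{Mathematical Programming} 98, 2003.

\bibitem{Bu} C.~Buchheim. A note on the nonexistence of oracle-polynomial algorithms for robust combinatorial optimization. \emph{Discrete Applied Mathematics} 285, 2020.

\bibitem{CS} M.~Campos and W.~Samotij. Towards an optimal hypergraph container lemma. arXiv:2408.06617, 2024.

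\bibitem{CG} A.~Chassein and M.~Goerigk. On scenario aggregation to approximate robust combinatorial optimization problems. \emph{Optimization Letters} 12, 2018.

\bibitem{Do} B.~Doerr. Improved approximation algorithms for the min-max selecting items problem. \emph{Information Processing Letters} 113, 2013.

\bibitem{El} K.~Elbassioni. Some black-box reductions for objective-robust discrete optimization problems based on their LP-relaxations. arXiv:1907.06786, 2019.

\bibitem{FGZ} J.~Fairbrother, M.~Goerigk, and Q.~Zeng. Constructing data-driven budgeted uncertainty sets for robust optimization. arXiv:2610.37537, 2026.

\bibitem{FKNP} K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park. Thresholds versus fractional expectation-thresholds. \emph{Annals of Mathematics} 194, 2021.

\bibitem{GH} M.~Goerigk and M.~Hughes. Representative scenario construction and preprocessing for robust combinatorial optimization problems. \emph{Optimization Letters} 13, 2019.

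\bibitem{Ho} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 1963.

\bibitem{KKZ} A.~Kasperski, A.~Kurpisz, and P.~Zieli\'nski. Approximating the min--max (regret) selecting items problem. \emph{Information Processing Letters} 113, 2013.

\bibitem{PP} J.~Park and H.~T.~Pham. A proof of the Kahn--Kalai conjecture. \emph{Journal of the American Mathematical Society} 37, 2024.

\bibitem{So} J.~A.~Soto. Matroid secretary problem in the random-assignment model. \emph{SIAM Journal on Computing} 42, 2013.

\bibitem{SF} Z.~Svitkina and L.~Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. \emph{SIAM Journal on Computing} 40, 2011.

\bibitem{TV} P.~Tran and V.~Vu. A short proof of Kahn--Kalai conjecture. arXiv:2303.02144, 2023.

\end{thebibliography}

\end{document}
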